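# Joint Continuity yields the Neural Network Encoding Theorem and its Stability

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We give a short proof of the neural network (NN) encoding theorem of Ng, Luo and Qiu: the weights of a stably converged NN with continuous activations define a continuous function that fits the training data within a finite margin. The proof uses two facts, that continuity survives composition and that a finite set of numbers has a maximum. It needs no loss function, convergence hypothesis or uniform continuity. One convergent subsequence then gives the stability in inputs and weights asserted during the original proof. We also show that the finite margin cannot be replaced by an arbitrarily small one, and that for the squared loss, stationarity bounds it in terms of the targets alone.

**Introduction**

A feedforward NN computes its output from its weights and its input by finitely many additions, multiplications and evaluations of activation functions. This description is enough to prove the main theorem of Ng, Luo and Qiu [1, Theorem 1].

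Fix any depth $L$ and any finite layer widths. Let $W=(A^l,b^l)_{l=1}^L$ list the weight matrices and biases, and let $\|W\|$ be the Euclidean norm of all their entries. The function $f_W$ *encoded* by $W$ is given by

$$z^0=x,\qquad z^l=A^l\varphi_l(z^{l-1})+b^l,\qquad f_W(x)=z^L, \tag{1}$$

where each activation $\varphi_l$ acts coordinatewise. Taking all $\varphi_l$ equal gives the networks of [1]. Let $D=\{(x_i,y_i)\}_{i=1}^p$, with $p\ge1$, be the training dataset, whose inputs lie in a space $X$. We assume:

1) $X$ is a compact metric space with distance $d_X$, and the input coordinates are continuous on $X$.

2) Each $\varphi_l:\mathbb R\to\mathbb R$ is continuous.

A bounded domain in $\mathbb R^n$ is covered by taking its closure as $X$. In [1] it is further assumed that the activations are bounded, that the loss is differentiable, and that training converges stably to $W^*$. We need none of these assumptions.

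Part (a) below is the full statement of [1, Theorem 1]. Part (b) adds the uniform estimates that appear only in its proof.

**Theorem 1 (Encoding with a finite margin):** *Let $W^*$ be any weights, for example those of a stably converged NN.*

*(a) The encoded function $f_{W^*}$ is continuous, and there is a finite $\varepsilon$ with $|f_{W^*}(x_i)-y_i|\le\varepsilon$ for all $i$.*

*(b) For every $\eta>0$ there is $\delta>0$ such that, for all weights $W$ and all $u,v\in X$,*

$$\|W-W^*\|+d_X(u,v)<\delta\quad\Longrightarrow\quad|f_W(u)-f_{W^*}(v)|<\eta. \tag{2}$$

Proof: (a) By Eqn 1, the map $(W,x)\mapsto f_W(x)$ is built from continuous functions by finitely many sums, products and compositions, so it is jointly continuous. In particular $f_{W^*}$ is continuous, and since $D$ is finite we may take

$$\varepsilon=\varepsilon(W^*):=\max_{1\le i\le p}|f_{W^*}(x_i)-y_i|. \tag{3}$$

(b) If no $\delta$ works for some $\eta$, there are $W_k\to W^*$ and $u_k,v_k\in X$ with $d_X(u_k,v_k)\to0$ and $|f_{W_k}(u_k)-f_{W^*}(v_k)|\ge\eta$. By compactness, pass to a subsequence with $v_k\to v\in X$, so that also $u_k\to v$. By joint continuity, $f_{W_k}(u_k)$ and $f_{W^*}(v_k)$ both tend to $f_{W^*}(v)$, a contradiction. ∎

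Eqn 3 is the least valid margin, so no other proof can give a smaller one for the same weights. In Eqn 2, setting $W=W^*$ gives uniform continuity of the encoded function. Setting $u=v$ shows that nearby weights encode uniformly close functions, and hence that $\varepsilon(W)<\varepsilon(W^*)+\eta$ whenever $\|W-W^*\|<\delta$. The proof in [1] also notes that nearby weights have nearby losses, which restates its assumption that the loss is continuous.

The theorem extends to infinite datasets with bounded targets, because $\max_X|f_{W^*}|+\sup_i|y_i|$ is then a finite margin. Since $f_{W^*}$ is bounded on $X$, no finite margin exists for unbounded targets.

The proof in [1] proposes the explicit weight radius $\min(\delta,\varepsilon/M^*)$, where $\delta$ comes from continuity in the input and $M^*$ from the convergence assumption on the loss. That formula is not valid in general. Take $f_W(x)=ax+b$ on $[-R,R]$ with $R\ge1$, the data $(\pm1,0)$, the squared loss, and its minimizer $W^*=0$. The loss does not depend on $R$, and $f_{W^*}=0$, so the proposed radius can be chosen independently of $R$. Yet changing $a$ by $t$ changes $f_W(R)$ by $tR$. Part (b) supplies a valid radius.

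Theorem 1 holds for untrained weights too, so one may ask whether convergence implies more. The next result, which the proof above does not use, addresses this for the squared loss

$$E(W)=\sum_{i=1}^p|f_W(x_i)-y_i|^2. \tag{4}$$

**Theorem 2 (Size of the margin):** *Let $\bar y$ be the mean of the targets.*

*(a) If the gradient of $E$ with respect to the last layer vanishes at $W^*$, then $\varepsilon(W^*)^2\le\sum_i|y_i-\bar y|^2$.*

*(b) If $W^*$ is a global minimizer of $E$, then $\varepsilon(W^*)\le\sqrt p\,\inf_W\varepsilon(W)$.*

*(c) For every $h>0$ there are a tanh network and three data points such that gradient descent converges geometrically to the unique minimizer of $E$ from every starting point, yet $\varepsilon(W)>h$ for all $W$.*

Proof: (a) Write $f=f_{W^*}$. Replacing the last layer $(A^L,b^L)$ by $(tA^L,\ tb^L+(1-t)\bar y)$ replaces $f$ by $\bar y+t(f-\bar y)$. The derivative of the loss at $t=1$ vanishes, so

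$$\sum_i\langle f(x_i)-y_i,\ f(x_i)-\bar y\rangle=0.$$

By Pythagoras' theorem,

$$\sum_i|y_i-\bar y|^2=E(W^*)+\sum_i|f(x_i)-\bar y|^2\ \ge\ \varepsilon(W^*)^2. \tag{5}$$

(b) For every $W$ we have $\varepsilon(W^*)^2\le E(W^*)\le E(W)\le p\,\varepsilon(W)^2$.

(c) Take $X=[-1,1]$, $f_W(x)=a\tanh x+b$, and the data $(-1,-h)$, $(0,2h)$, $(1,-h)$. With $\tau=\tanh1$,

$$E(a,b)=2\tau^2a^2+3b^2+6h^2. \tag{6}$$

The unique minimizer is $W^*=0$. A gradient step of size $1/6$ sends $(a,b)$ to $((1-2\tau^2/3)a,\ 0)$, which gives geometric convergence. Every $f_W$ is monotone, so

$$2h-\varepsilon(W)\le f_W(0)\le\max\{f_W(-1),f_W(1)\}\le-h+\varepsilon(W).$$

Hence $\varepsilon(W)\ge3h/2$. ∎

In our notation, stable convergence is defined in [1] by $\|W^*-W\|\le M^*\|\nabla E(W^*)\|$, which at a stationary point says only that $W=W^*$. The gradient may have been intended at $W$. The example in (c) satisfies that version for all $W$ with $M^*=1$, since $\nabla E=(4\tau^2a,6b)$ and $4\tau^2>1$. It also meets the other assumptions of [1]. Under either reading, therefore, the encoding theorem would be false with $\varepsilon$ prescribed in advance.

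**Previous Works**:

The encoding theorem is due to Ng, Luo and Qiu [1], and we know of no other published proof of it as such. Their argument begins, as ours does, with continuity of a composition, a standard observation also recorded in [2, Lemma B.1]. It continues through the Heine–Cantor theorem, minimality of the loss, a perturbation of the loss and a perturbation of the weights. Eqn 3 replaces all four of these steps. Their second theorem interprets the singular value decomposition of each layer in terms of latent manifolds and graph Laplacians. We neither use nor reprove it.

Continuity of $W\mapsto f_W$ in the uniform norm is known from Petersen, Raslan and Voigtlaender [3, Proposition 4.1]. The shortest proofs we know for NNs are those of Dayan, Eitan and Maron [4, Proposition C.2] and Zhu, Wang and Zhang [5, Appendix A]. Both start from joint continuity, restrict the weights to a compact set, and apply Heine–Cantor on its product with the input domain. Our proof of Theorem 1(b) shares the first step and replaces the others by one subsequence in $X$, handling inputs and weights together. This is a modest saving, and the device is classical: it is the textbook sequential proof of Heine–Cantor, with a convergent sequence of weights carried along. The underlying topological fact is also standard [6].

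The orthogonality in Theorem 2(a) is a normal equation of least squares. Kawaguchi, Huang and Kaelbling [7] use projections to obtain much finer information on the loss at local minima. Theorem 2(b) is the usual comparison of the Euclidean and maximum norms. Theorem 2(c) needs only a network too small for its data. Suboptimal local minima in wide networks are constructed by Ding, Li and Sun [8], and arbitrarily poor stationary points by Christof [9].

**Conclusion**

The encoding theorem follows from continuity of the network and finiteness of the dataset, and its stability from one use of compactness. The simplification comes from removing steps and hypotheses, and requires no new technique. It also shows that a finite margin is no evidence of learning, since every choice of weights has one. Training affects the size of that margin, which for the squared loss is bounded by Theorem 2.
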